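# On the excursions of fluid queues with multifractal local time input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local time of index $\alpha\in(0,1]$ and rate $\mu<1$ is multiplied by an independent log-normal cascade with parameter $0<\gamma<\sqrt{2\alpha}$. The resulting measure feeds a stationary fluid queue with unit service rate. We prove that the busy periods are locally finite if and only if $\gamma\le\sqrt2(1-\sqrt\alpha)$. At and above this threshold we obtain a scaling limit for the length of a short busy period, the idle time after it and its maximum. Above the threshold we prove a law of large numbers for the number of busy periods and find the asymptotics of the workload distribution at zero. The exponents and logarithmic corrections are explicit.

## 1. Introduction

Let $L$ be a stationary random measure on $\mathbb R$, defined on a probability space with a measure-preserving flow $(\theta_t)$. We have in mind the local time of a stationary Markov process at a regular point, and use only the following properties.

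**(A1)** *Under its Palm probability, $L$ is the image of Lebesgue measure by a two-sided subordinator $\sigma$ with Laplace exponent $\varphi$. Its rate $\mu=1/\varphi'(0)$ lies in $(0,1)$.*

**(A2)** *For some $\alpha\in(0,1]$ and $c_0>0$, we have $\varphi(q)\sim c_0q^\alpha$ as $q\to\infty$.*

Reflected Brownian motion has index $\alpha=1/2$, and $L(dt)=\mu\,dt$ has index $1$. We modulate $L$ at all time scales.

**(A3)** *$X$ is a centred Gaussian field with covariance $\log^+(1/|t-t'|)$, independent of $L$, and $0<\gamma<\sqrt{2\alpha}$.*

The input is Kahane's multiplicative chaos $M(dt)=e^{\gamma X(t)-\gamma^2EX(t)^2/2}L(dt)$, and the workload is
$$Q_t=\sup_{s\le t}\{M(s,t]-(t-s)\},\qquad t\in\mathbb R.\tag{1}$$
A *busy period* is a component $(d,g)$ of $\{Q>0\}$. We attach to it the triple
$$B=g-d,\qquad I=\inf\{t>g:Q_t>0\}-g,\qquad Q^*=\max_{[d,g]}Q.$$
For a function $F$ of the busy period, let $\mathsf N[F]=E\sum_{d\in[0,1]}F$. The total mass $\lambda$ of $\mathsf N$ is the rate of busy periods.

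Mannersalo, Norros and Salminen [11] introduced the case $\gamma=0$ as a solvable queue with singular input, and examined the multifractal spectrum of that input. The model was developed in [9, 8]. Konstantopoulos, Kyprianou and Salminen [7] found the law of $(B,I,Q^*)$. In their setting $\lambda<\infty$, and the analysis rests on the fact that the inverse of the input is a Lévy process. Cascades do not have this property. Examples are the measure of Bacry and Muzy [1], which corresponds to $L(dt)=\mu\,dt$, and the cascades on regenerative sets proposed for rainfall in [12]. Approximations to overflow probabilities for cascade traffic appear in [15], but we know of no earlier theorem on the excursions of such a queue.

Put
$$\gamma_c=\sqrt2(1-\sqrt\alpha),\qquad b=\frac{1-\alpha}\gamma+\frac\gamma2,\qquad\kappa=\frac{b^2}2.\tag{2}$$
Then $\kappa-1$ has the sign of $\gamma_c-\gamma$. Under (A1)–(A3) we prove the following.

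- If $\gamma\le\gamma_c$, then $\lambda<\infty$. If $\gamma>\gamma_c$, then almost surely some bounded interval contains infinitely many busy periods (Theorems 1 and 4).
- If $\gamma\ge\gamma_c$, the triple of a short busy period has a scaling limit. Up to a constant factor, it depends only on $\alpha$ and $\gamma$ (Theorem 2).
- If $\gamma>\gamma_c$, there is a non-zero stationary random measure $\ell$ such that, for every bounded interval $J$,
$$\frac{\#\{\text{busy periods with }d\in J,\ B>\varepsilon\}}{\varepsilon^{\kappa-1}\log^{-3/2}(1/\varepsilon)}\longrightarrow\frac{\ell(J)}{1-\kappa}\quad\text{in }L^1$$
as $\varepsilon\downarrow0$ (Theorem 3). Moreover, $P(0<Q_0\le\varepsilon)\sim C'\varepsilon^\kappa\log^{-3/2}(1/\varepsilon)$ with $0<C'<\infty$ (Corollary 2).

We do not obtain the constants or the limit law in closed form, and we do not treat long busy periods.

Seen from a typical fluid particle, the logarithm of the input rate behaves like a Brownian motion with drift, indexed by the logarithm of the scale. A short busy period requires this rate to stay below the service rate at all larger scales. The closest analogue is thus branching Brownian motion with absorption, studied by Kesten [6] and by Louidor and Saglietti [10], where the exponent $3/2$ also appears. In our case the barrier can be crossed while $L$ has a gap. The main difficulty is to estimate the cost of such crossings sharply enough to reach the critical point.

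Throughout, $n\ge1$ is a real parameter. The constants $C,c>0$ may depend on the model and on parameters already fixed, but never on $n$.

## 2. The input seen from a typical particle

Let $k_u(t)=(1-e^{u^+}|t|)^+$ for $u\ge-1$, so that $\int_{-1}^\infty k_u(t)\,du=\log^+(1/|t|)$. We realise $X$ as the limit of a continuous centred Gaussian field with
$$EX_s(t)X_{s'}(t')=\int_{-1}^{s\wedge s'}k_u(t-t')\,du,\qquad s,s'\ge-1.$$
It has independent increments in $s$. The increments after $s\ge0$ are independent over sets at distance at least $e^{-s}$. Put
$$W_s(t)=e^{\gamma X_s(t)-\gamma^2(s+1)/2},$$
and let $\mathcal F_s$ be generated by $L$ and $(X_u)_{u\le s}$. The *chaos over* a measure $\rho$ is $\lim_sW_s\rho$.

Fix $\beta\in(\gamma^2/2,\alpha)$ and define the energy $\mathcal E(\rho)=\iint|t-t'|^{-\beta}\rho(dt)\rho(dt')$. The next lemma is a quantitative form of a standard truncation argument [2].

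**Lemma 1.** *For bounded $f$, the martingale $m_j=\int fW_j\,d\rho$ satisfies*
$$E|m_\infty-m_j|\le C\|f\|_\infty\big(\rho(\mathbb R)+\mathcal E(\rho)^{1/2}\big)e^{-cj}.$$
*The same holds for the field $X-X_{s_0}$, with $s_0$ fixed.*

*Proof.* Choose $\gamma_1>\gamma$ with $\gamma\gamma_1-\gamma^2/2<\beta$. In $m_{j+1}-m_j$, the points with $X_j(t)>\gamma_1(j+1)$ contribute at most $2\|f\|_\infty\rho(\mathbb R)e^{-(\gamma_1-\gamma)^2j/2}$ in $L^1$. In the second moment of the remaining part, only pairs with $|t-t'|<e^{-j}$ contribute. That moment is therefore at most $C\|f\|_\infty^2e^{(\gamma\gamma_1-\gamma^2/2-\beta)j}\mathcal E(\rho)$. Sum over $j$. ∎

Under the Palm probability of $L$, define for $s\ge0$
$$\sigma^{(s)}(u)=e^s\sigma(e^{-\alpha s}u/c_0),\qquad L^{(s)}=c_0e^{\alpha s}L(e^{-s}\,\cdot),\qquad S^{(s)}=e^sS,$$
where $S=\operatorname{supp}L$. The Laplace exponents of $\sigma^{(s)}$ converge to $q^\alpha$. We write $L^{(\infty)}$ for the local time with this exponent. The exponents are at most $Cq^\alpha$ for all $q$, and at least $cq^\alpha$ for $q\ge1$. The usual integral formulae for moments and for the renewal function give, uniformly in $s$,
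$$E\sigma^{(s)}(u)^{\pm p}\le Cu^{\pm p/\alpha},\qquad EL^{(s)}[-h,h]\le Ch^\alpha,\tag{3}$$
for $0<p<\alpha$, bounded $u>0$ and $h\le1$. In particular, the image by $\sigma^{(s)}$ of Lebesgue measure on a fixed bounded interval has bounded expected energy.

Hence $M=\lim W_sL$ exists and has rate $\mu$. It is diffuse and has support $S$; see [5, 14]. Since $L$ is ergodic and $X$ is mixing, the pair $(L,X)$ is ergodic. Thus $Q$ is finite and continuous, and each busy period is bounded.

Let $\hat P$ be the Palm probability of $M$. Under $\hat P$, the measure $L$ has its own Palm law. The field is independent of $L$ and acquires the mean $\gamma\int_{-1}^sk_u(t)\,du$. Put $\zeta=\gamma-b$, so that
$$\gamma\zeta-\gamma^2/2=\alpha-1,\qquad\alpha-\zeta^2/2=1-\kappa,\qquad\zeta\le\gamma/2.\tag{4}$$
Define $V$ by $W_s(0)=c_0e^{\gamma V_s-(1-\alpha)s}$. Then $V_s=v_*+X_s(0)-\zeta(s+1)$ for a constant $v_*$. Under $\hat P$, the process $V$ is a Brownian motion with drift $b$, started from $v_*$ at time $-1$. Note that $\gamma b<1$.

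We use the familiar decomposition of the field about a point. The centred Gaussian field
$$Y_s(t)=X_s(t)-\int_{-1}^sk_u(t)\,dX_u(0)$$
is uncorrelated with $V$, hence independent of it. For $s=\log^+(1/|t|)$, integration by parts gives $\int k_u(t)\,dV_u=\bar V_s-v_*$, where
$$\bar V_s=e^{-s}v_*+\int_0^se^{u-s}V_u\,du.$$
Also $\int k_u(t)^2du=s+O(1)$. By (4),
$$M(dt)=\exp\big(\gamma\bar V_{\log^+(1/|t|)}\big)Z(dt).\tag{5}$$
Here $Z$ is the chaos of $Y$ over $L$, multiplied by a deterministic function comparable to $(|t|\wedge1)^{1-\alpha}$. It is independent of $V$, and (3) gives $\hat EZ[-h,h]\le Ch$ for $h\le1$.

Write $\rho^{[s]}=e^s\rho(e^{-s}\,\cdot)$ for the magnification that preserves the service rate. For $r\ge0$,
$$M^{[r]}(dt)=e^{\gamma V_r}\,e^{\gamma(X_r(e^{-r}t)-X_r(0))}\,G_r(dt),\tag{6}$$
where $G_r$ is the chaos over $L^{(r)}$ of the field $X'_s=(X_{r+s}-X_r)(e^{-r}\,\cdot)$. The field $X'$ is independent of $\mathcal F_r$, and its law does not depend on $r$.

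We now relate $\mathsf N$ to $\hat P$. The ratio $X_s(t)/s$ tends to $\gamma$ for $M$-almost every $t$, so $M$ is singular. On $\{Q=0\}$ it is dominated by Lebesgue measure, and hence it does not charge that set. Consequently $\hat P(Q_0>0)=1$ and $g+I=\inf(S\cap(g,\infty))$.

Fix a Lipschitz probability density $\chi$ supported in $[0,1/2]$, with $\chi(0)=0$. Since $M(d,g)=B$, the function $\chi(M(d,t]/B)/B$ has $M$-integral one over $(d,g)$. The exchange formula of Palm calculus gives
$$\mathsf N[F]=\mu\hat E[F/B]=\mu\hat E\big[F\,\chi(M(d,0]/B)/B\big],\tag{7}$$
where the expectations refer to the busy period containing $0$. Define
$$E^1_n=\{Q_0\le e^{-n}\},\qquad E^2_n=E^1_n\cap\{M(0,e^{-n-2}]\le e^{-n}\}.$$
If the weight $\chi$ in (7) is non-zero, then $-d\le M(d,0]\le B/2$, so $g\ge B/2$. If also $e^{-n-1}\le B\le e^{-n}$, then $E_n^2$ occurs. Therefore
$$\mathsf N(e^{-n-1}\le B\le e^{-n})\le Ce^n\hat P(E^2_n),\qquad\mathsf N(B>x)\le1/x.\tag{8}$$

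## 3. The probability of a short busy period

Put $U_s=\bar V_s-(s-n)^+/\gamma$. The next lemma says that $E_n^\iota$ acts like killing while $U$ is high. The rate is $\alpha$ for each side of the origin on which the input is constrained.

**Lemma 2.** *Fix $\eta\in(0,\alpha)$ and $\iota\in\{1,2\}$. Let $J\subset[0,\infty)$ be an interval determined by $V$, and let $y\ge0$. On the event $\{U\ge y\text{ on }J\}$,*
$$\hat P(E^\iota_n\mid V)\le C\exp\big\{-(\alpha-\eta)\big(|J|+(\iota-1)|J\cap[n,\infty)|\big)\big\}+Ce^{-cy^2}.$$

*Proof. Step 1: good scales.* Consider the positive half-line. For integers $j\ge0$, let $R_j=\sigma^{(j)}(1)$ and $\Delta_j=R_j-\sigma^{(j)}(e^{-\alpha})$. Then
$$R_j=e^{-1}R_{j+1}+\Delta_j.$$
Let $\rho_j$ be the image by $\sigma^{(j)}$ of Lebesgue measure on $[e^{-\alpha/2},1]$. Call $j$ *regular* if
$$\Delta_j\le D,\qquad\mathcal E(\rho_j)\le D,\qquad\sigma^{(j)}(e^{-\alpha/2})-\sigma^{(j)}(e^{-\alpha})\ge1/D.$$
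Call it *good* if moreover $R_{j+1}\le D$. Regularity and $\Delta_j$ depend only on the increments of $\sigma^{(j)}$ on $[e^{-\alpha},1]$, so they are independent of the finer scales.

Take $p=\alpha-\eta/2$. We claim that, for large $D$,
$$\hat E\big[(1+R_j^p)\mathbf 1_{\{j\text{ not good}\}}\mid\text{finer scales}\big]\le e^{-(\alpha-\eta)}(1+R_{j+1}^p).$$
If $R_{j+1}>D$, the left side is at most $e^{-p}R_{j+1}^p+C$, which suffices. Otherwise it is at most $e^{-p}R_{j+1}^p+\hat E[1+\Delta_j^p;\ j\text{ not regular}]$. By (3), the last term tends to zero as $D\to\infty$, uniformly in $j$. This proves the claim.

Fix such a $D$. By iteration, the probability that none of $k$ consecutive integers is good is at most $Ce^{-(\alpha-\eta)k}$. The same holds, independently, on the negative half-line.

*Step 2: the mass at a good scale.* Condition on $L$ and let $j$ be good. Then $\rho_j\le L^{(j)}$, and $\rho_j$ is carried by $[1/D,2D]$. Hence
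$$Z_j:=e^jZ\big(e^{-j}[1/D,2D]\big)\ge cZ',$$
where $Z'$ is the total mass of the chaos of $Y(e^{-j}\cdot)$ over $\rho_j$.

Put $j'=j+\log D$. On $[1/D,2D]$, the process $Y_{j'}(e^{-j}\cdot)$ has variance at most $4D^2$ and increment variance at most $2D|t-t'|$. Its infimum is therefore tight. On the same window $Y-Y_{j'}$ agrees with $X-X_{j'}$. By Lemma 1, the chaos of this independent field over $\rho_j$ has uniformly integrable mass, with mean $1-e^{-\alpha/2}$. Thus there are constants $\delta,p_1>0$ such that
$$\hat P(Z'>\delta\mid L)\ge p_1.$$

The approximations $Z'_s$ obtained from $Y_s$ therefore exceed $\delta$ with probability at least $p_1/2$ for large $s$. By Markov's inequality, they exceed $4/p_1$ with probability at most $p_1/4$. Now $\log Z'_s$ is a convex function of a Gaussian process. Ehrhard's inequality [3] says that its distribution function, composed with the standard normal quantile function, is concave. The two bounds give a positive lower bound on the slope of this concave function to the left of $\log\delta$. Letting $s\to\infty$, we obtain
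$$\hat P(Z_j\le e^{-y}\mid L)\le Ce^{-cy^2}.$$
This use of Ehrhard's inequality follows [13]. See [4] for related lower-tail bounds.

*Step 3: conclusion.* Suppose that $[j-\log2D,\,j+\log D]\subset J$. On $E^1_n$ we have $M(-2De^{-j},0]\le3De^{-(j\wedge n)}$. By (5), this forces $Z_j\le6D^2e^{-\gamma y}$ on the negative side. If also $j\ge n+2+\log2D$, then $E_n^2$ forces the same bound on the positive side. Either none of these scales is good, and Step 1 applies, or we apply Step 2 to the first good one. ∎

Let $P_n$ be obtained from $\hat P$ by removing the drift of $V$ on $[-1,n]$, and write $\mathbb E_n$ for its expectation. Then
$$d\hat P=e^{b(V_n-v_*)-\kappa(n+1)}\,dP_n,$$
and Lemma 2 also holds under $P_n$. By the reflection principle, the transition density of driftless Brownian motion killed at level $K$ satisfies
$$p^K_t(y,x)\le\sqrt{2/\pi}\,(K-y)(K-x)\,t^{-3/2},\qquad x,y<K,\tag{9}$$
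and the two sides are equivalent as $t\to\infty$.

For integers $K\ge K_0:=\lceil|v_*|\rceil+1$ and $x\le K$, let
$$\Gamma_{K,x}=\Big\{K_0\vee\big\lceil\max_{[-1,n]}V\big\rceil=K,\ \lceil V_n\rceil=x\Big\}.$$
We write $\Pi$ for any factor of the form $C(K+|x|)^C$, and put $w_n(s)=(1+s\wedge(n-s))^{-3/2}$.

**Lemma 3.** *Fix $\eta\in(0,1)$. Let $s\in[0,n]$, $R\ge1$ and $[s_1,s_2]=[s-R,s+R]\cap[-1,n]$. Let $F\in[0,1]$ be a function of the increments of $V$ on $[s_1,s_2]$ and on $[n,\infty)$. Let $\mathcal A_s$ be the event that $V\ge0$ somewhere in $[s-1,(s+1)\wedge n]$. Then*
$$n^{3/2}\mathbb E_n[F;\Gamma_{K,x}\cap\mathcal A_s]\le\Pi R^Cw_n(s)(\mathbb E_nF)^{1-\eta}.$$

*Proof.* Condition on these increments, and let $\omega$ be the oscillation of $V$ on $[s_1,s_2]$. Both $V_{s_1}$ and $V_{s_2}$ must lie in $[-\omega,K]$. Applying (9) before $s_1$ and after $s_2$ bounds the conditional probability by
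$$CK(K+\omega)^3(K+|x|)(2+s_1)^{-3/2}(1+n-s_2)^{-3/2}.$$
Multiply by $F$ and use Hölder's inequality. ∎

For $A>K_0$, define
$$a_n=n^{3/2}e^{\kappa n},\qquad\Gamma_n=\{V\le A\text{ on }[-1,n],\ V_n\ge-A\}.$$
After time $n$, the process $V_s-(s-n)/\gamma$ has drift $-v_0$, where $v_0=\alpha/\gamma-\gamma/2>0$. The time $T$ it takes to descend by $z$ satisfies $Ee^{-\iota\alpha T}=e^{-q_\iota z}$, where
$$q_\iota=\sqrt{v_0^2+2\iota\alpha}-v_0,\qquad q_2>q_1=\gamma.$$

**Proposition 1.** *Suppose that $\gamma>\gamma_c$ and $\iota=1$, or that $\gamma\ge\gamma_c$ and $\iota=2$. Then*
$$\sup_na_n\hat P(E^\iota_n)<\infty,\qquad\lim_{A\to\infty}\sup_na_n\hat P(E^\iota_n\setminus\Gamma_n)=0.$$

*Proof.* By (4), in both cases $b<\sqrt{2\alpha}+q_\iota$. Let $p_{K,x}=n^{3/2}P_n(E_n^\iota\cap\Gamma_{K,x})$. It suffices to show that, for some $\delta>0$,
$$p_{K,x}\le\Pi\min\big(e^{-cK^{1/3}},\,e^{-(b+\delta)x^+}\big).\tag{10}$$
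Indeed, $e^{bx}$ times the right side is summable over $(K,x)$. Since $p_{K,x}\le\Pi$ by (9), we need the first bound only for large $K$ and the second only for large $x$.

Let $\mathcal R(s,y)$ be the event that, for every integer $i\ge-1$, the oscillation of $V$ on $[i,i+1]$ is at most $y^{2/3}+|i-s|^{1/3}$. On this event,
$$|\bar V_u-V_u|\le Cy^{2/3}\qquad\text{for }u\ge0,\ |u-s|\le y^2.$$
Apply Lemma 3 to a failure at $i$, with $R=|i-s|+1$, and sum over $i$. This gives
$$n^{3/2}P_n\big(\Gamma_{K,x}\cap\mathcal A_s\setminus\mathcal R(s,y)\big)\le\Pi w_n(s)e^{-cy^{4/3}}.\tag{11}$$

For large $K$, the maximum of $V$ on $[-1,n]$ exceeds $K-1$ and is attained within distance one of an integer $s\in[0,n]$. On $\mathcal R(s,K)$ we then have $U\ge K/2$ on $[s,s+cK^{1/3}]$. Use Lemma 2, Lemma 3 with $F=1$, and (11). Since $\sum_sw_n(s)\le C$, the first bound in (10) follows.

For large $x$, define
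$$\tau=x^2\wedge\inf\{u\in[0,n+1]:V_n-V_{n-u}\ge(1-\eta)x\},$$
$$\tau'=x^2\wedge\inf\{u\ge0:V_{n+u}-V_n-u/\gamma\le-(1-\eta)x\}.$$
On $\Gamma_{K,x}\cap\mathcal R(n,x)$ we have $\tau\le n+1$, and $U\ge\eta x/2$ on $[(n-\tau)^+,n+\tau']$. Lemma 2 bounds the conditional probability of $E_n^\iota$ by $CF+Ce^{-cx^2}$, where $F=e^{-(\alpha-\eta)(\tau+\iota\tau')}$. The two times are independent. The Laplace transforms of Brownian passage times give
$$\mathbb E_nF\le C\exp\{-(\sqrt{2\alpha}+q_\iota-\eta')x\},$$
where $\eta'\to0$ as $\eta\to0$. Apply Lemma 3 with $s=n$ and $R=x^2$, together with (11). Taking $\eta$ small gives the second bound. ∎

At $\gamma=\gamma_c$ we have $b=\sqrt{2\alpha}+q_1$. This is why the critical case needs the constraint on both sides of the origin.

**Proposition 2.** *If $\gamma<\gamma_c$, then $\hat P(E^2_n)\le Ce^{-(1+\delta)n}$ for some $\delta>0$.*

*Proof.* Now $b-\gamma>\sqrt{2\alpha}$. Choose $q\in(\gamma,q_2)$ such that $v:=b-q>\sqrt{2\alpha}$. Since $v<|\zeta|$, (4) gives
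$$(v^2-b^2)/2-\alpha<-1.\tag{12}$$
Let $z=\eta n$, with $\eta$ small and $n$ large. Let $T$ be the last time in $[-1,n]$ at which $V\le z$, and put
$$\tau'=n^2\wedge\inf\{u\ge0:V_{n+u}-u/\gamma\le z\}.$$
On $\mathcal R(n,n)\cap\{V_n>z\}$ we have $U\ge z/2$ on $[T^+,n+\tau']$. On $\{V_n\le z\}$ we have $T=n$ and $\tau'=0$. Lemma 2 therefore gives
$$\hat P(E_n^2)\le C\hat Ee^{-(\alpha-\eta)(n-T+2\tau')}+Ce^{-cn^{4/3}}\le C\hat Ee^{-(\alpha-\eta)(n-T)-q(V_n-z)}+Ce^{-cn^{4/3}}.$$

Tilting by $e^{-qV_n}$ changes the drift to $v$ and produces the factor $Ce^{(v^2-b^2)n/2}$. Under drift $v$, the process $e^{-vV}$ is a supermartingale, so $\{T\ge i\}$ has probability at most $Ce^{vz-v^2i/2}$. As $v^2/2>\alpha$, the mean of $e^{(\alpha-\eta)T}$ is at most $Ce^{vz}$. The expectation above is thus at most
$$C\exp\{n[(v^2-b^2)/2-\alpha+(b+1)\eta]\}.$$
Conclude by (12). ∎

**Theorem 1.** *Under (A1)–(A3), if $\gamma\le\gamma_c$, then $\lambda<\infty$.*

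*Proof.* Sum (8) over the integers $n$. The terms are $O(e^{-\delta n})$ if $\gamma<\gamma_c$, and $O(n^{-3/2})$ if $\gamma=\gamma_c$. ∎

## 4. The triple law for short busy periods

In this section $\gamma\ge\gamma_c$. Fix $A$ and consider the measures
$$\mathbb T_n=a_n\hat P(\,\cdot\cap\Gamma_n).$$
They are comparable to $n^{3/2}P_n(\,\cdot\cap\Gamma_n)$ and have bounded total mass. Let $\mathbb T_\infty$ be the probability under which $A-V$ is a three-dimensional Bessel process started from $A-v_*$, independent of $(Y,L)$. The pair $(Y,L)$ keeps its law, and $M$ is given by (5).

Let $\mathcal G_j\supset\mathcal F_j$ be generated by $Y$, $L$ and $(V_s)_{s\le j}$. By (9),
$$\frac{d\mathbb T_n}{d\mathbb T_\infty}\Big|_{\mathcal G_j}\le C\quad(n\ge2j),\qquad\frac{d\mathbb T_n}{d\mathbb T_\infty}\Big|_{\mathcal G_j}\longrightarrow c_A>0,\tag{13}$$
where $C$ and $c_A$ do not depend on $j$. The Markov property at time $u\in[0,n]$ and (9) also give
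$$\mathbb T_n[e^{\gamma V_u}]\le Cw_n(u),\qquad\mathbb T_n[A-V_u]\le C(1+n-u)^3.\tag{14}$$
By Jensen's inequality, both bounds hold for $\bar V_u$ as well.

**Lemma 4.** *We have*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb T_n\big(M(-h,h)>h/2\text{ for some }h\in[e^{m-n},e^{-m}]\big)=0.$$
*Moreover, $M(-h,h)=o(h)$ as $h\downarrow0$, $\mathbb T_\infty$-almost surely.*

*Proof.* Put $T_0=e^nM(-e^{-n},e^{-n})$ and
$$T_i=e^{n-i}M\{t:e^{i-1-n}\le|t|<e^{i-n}\},\qquad1\le i\le n.$$
By (5) and (14), $\mathbb T_n[T_i]\le Cw_n(i)$. The variable $T_0$ is tight. Indeed, on $\Gamma_n$ we have $\bar V_{n+s}\le A+\max_{u\le s}(V_{n+u}-V_n)$, and $\gamma b<1$. For $h$ in the stated range,
$$M(-h,h)/h\le e^{-m/2}\sum_{i\le m/2}T_i+e\sum_{m/2<i\le n-m+1}T_i.$$
The first sum is tight, uniformly in $m$ and $n$. The second has integral $O(m^{-1/2})$. This proves the first assertion.

Under $\mathbb T_\infty$, the mean of $e^{\gamma V_u}$ is $O((1+u)^{-3/2})$. The normalised masses of the annuli are therefore almost surely summable, which proves the second. ∎

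The influence of the distant past is carried by
$$\Xi_m=\sup_{h\ge e^{-m}}\{M(-h,0]-h\}.$$

**Lemma 5.** *For each $m$ there are events $O_j\in\mathcal F_j$ such that*
$$\lim_{j\to\infty}\limsup_{n\to\infty}\Big[\mathbb T_n\big(O_j\triangle\{\Xi_m\le0\}\big)+\mathbb T_n(0<\Xi_m\le e^{-n})\Big]=0.$$
*Moreover, $\inf_m\liminf_n\mathbb T_n(\Xi_m\le0)>0$.*

*Proof.* Work first under $\mathbb T_\infty$. The ratio $M(-h,0]/h$ tends to $0$ as $h\downarrow0$ and to $\mu$ as $h\to\infty$. On the negative half-line, the covariance $k_0(t-t')-k_0(t)k_0(t')$ of $Y_0$ is non-negative, and it is positive on the diagonal. Project $Y$ on the Gaussian variable $\xi=\int_{-\infty}^0e^tY_0(t)\,dt$. This gives
$$M(dt)=e^{p(t)\xi}M'(dt),\qquad t<0,$$
where $M'$ is independent of $\xi$, and $p$ is bounded, continuous and strictly positive.

Fix $M'$. The supremum defining $\Xi_m$ is attained, so $\Xi_m=0$ for at most one value of $\xi$. For all sufficiently negative $\xi$, the two limits above and dominated convergence give $M(-h,0]\le h$ for every $h$. Hence
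$$\mathbb T_\infty(\Xi_m=0)=0,\qquad\inf_m\mathbb T_\infty(\Xi_m\le0)>0.$$

For $j\ge m$, the variable $\Xi_{m,j}=\Xi_m-M(-e^{-j},0]$ is $\mathcal G_j$-measurable, and it tends to $\Xi_m$. Thus $\mathbb T_\infty(|\Xi_{m,j}|\le e^{-j})\to0$. Since $\Xi_m$ is measurable for $\bigvee_j\mathcal F_j$, there are $O_j\in\mathcal F_j$ with $\mathbb T_\infty(O_j\triangle\{\Xi_{m,j}\le0\})\to0$.

These two estimates transfer to $\mathbb T_n$ by (13). By Lemma 4, $0\le\Xi_m-\Xi_{m,j}\le e^{-j}$ outside a set whose $\mathbb T_n$-measure vanishes as $n\to\infty$ and then $j\to\infty$. This proves the first assertion. The second follows from the first and the limit in (13). ∎

Let $\rho$ be a diffuse input measure and $S$ a closed set. Let $(d,g)$ be the busy period containing $0$, with $d=g=0$ if $Q_0=0$. Define $I$ by $g+I=\inf(S\cap(g,\infty))$. For fixed $S$, every coordinate of
$$\Theta(\rho,S)=\big(Q_0,\ \rho(d,0],\ B,\ Q^*,\ g,\ g+I\big)$$
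is non-decreasing in $\rho$. We call $\Phi(\rho,S)$ *admissible* if it has one of the following forms.

- $\Phi=f(B,e^{-I},Q^*)\,\chi(\rho(d,0]/B)/B$, where $f\ge0$ is Lipschitz and vanishes unless $e^{-1}\le B\le1$.
- $\Phi=f(Q_0)$, where $f\ge0$ is Lipschitz and vanishes on $[1,\infty)$. This form is allowed only when $\gamma>\gamma_c$.

An admissible $\Phi$ is a bounded Lipschitz function of the vector $e^{-\Theta}\in[0,1]^6$.

**Lemma 6.** *Let $\rho_k\to\rho$ weakly, where all measures are finite and diffuse on a fixed compact interval. Let $S_k\to S$ in the Fell topology. If $\Phi$ is admissible, then $\Phi(y\rho_k,S_k)\to\Phi(y\rho,S)$ for all but countably many $y>0$.*

*Proof.* The workloads converge uniformly. The function $Q_0(y)=\max_h\{y\rho(-h,0]-h\}$ is convex. Wherever it is differentiable, the maximiser is unique, so $d$ and $\rho(d,0]$ converge. If $Q_0(y)=0$ this is enough, because $\chi(0)=0$.

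If $Q_0(y)>0$, let $g^+(y)=\inf\{t>0:Q_0(y)+y\rho(0,t]-t<0\}$. For $y'>y$ we have $g^+(y)<g(y')$, so the intervals $[g(y),g^+(y)]$ are disjoint. Only countably many of them are non-degenerate or contain a point of $S$ isolated from the right. For the remaining $y$, the quantities $g$, $Q^*$ and $g+I$ converge too. ∎

Put $\Phi_n=\Phi(M^{[n]},S^{(n)})$. Define $\Phi_{n,m}$ in the same way, with $M^{[n]}$ restricted to $[-e^m,e^m]$. The next proposition separates the coarse scales from the fine ones.

**Proposition 3.** *Fix $\delta>0$ and finitely many admissible functionals. If $A$, then $m$, then $m'$ are taken large enough, there are $j_0$ and $O\in\mathcal F_{j_0}$ with the following properties. For each of the functionals $\Phi$, put $H_n=\mathbf 1_{O\cap\Gamma_n}\Phi_{n,m}$.*

*(a) $\limsup_na_n\hat E|\Phi_n-H_n|\le\delta$.*

*(b) For every $j\ge j_0$,*
$$\limsup_n\hat E\big|a_n\hat E[H_n\mid\mathcal F_j]-D_j\,\psi(L^{(n-m')})\big|\le\delta.$$
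*Here $D_j\ge0$ is integrable and $\mathcal F_j$-measurable, and does not depend on $\Phi$. The bounded function $\psi$ depends only on $\Phi,\alpha,\gamma,A,m,m'$.*

*(c) Let $\bar\psi=E\psi(L^{(\infty)})$. For every random function $h\ge0$ with $E\int h\,dL<\infty$,*
$$\int h(t)\,\psi(L^{(r)})\circ\theta_t\,L(dt)\longrightarrow\bar\psi\int h\,dL\quad\text{in }L^1(P)\text{ as }r\to\infty.$$

*Proof.* (a) The variable $\Phi_n$ vanishes off $E_n^2$ for the first form, and off $E_n^1$ for the second. By Proposition 1, we may restrict to $\Gamma_n$ for large $A$. If $\Xi_m>e^{-n}$, then $\Phi_n=0$. If $\Xi_m\le0$ and the event in Lemma 4 does not occur, then $M(-h,0]\le h$ for all $h\ge e^{m-n}$. In that case $\Phi_n=\Phi_{n,m}$. Now apply Lemmas 4 and 5.

(b) Put $r=n-m'$ and $V'_s=V_{r+s}-V_r$. Define $\tilde\Phi_n$ like $\Phi_{n,m}$, but omit the middle factor in (6). We first show that
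$$\lim_{m'\to\infty}\limsup_n\mathbb T_n|\Phi_{n,m}-\tilde\Phi_n|=0.\tag{15}$$

For $|t|\le e^{-r}$, integration by parts gives
$$X_r(t)-X_r(0)=Y_r(t)-|t|e^r(V_r-\bar V_r+\zeta).$$
Let $\omega$ be the supremum of its absolute value over $|t|\le e^{m-n}$. We have $Y_r(0)=0$, and $Y_r$ has increment variance at most $2e^r|t-t'|$. Together with (14), this gives
$$\mathbb T_n[\omega]\le C\big(e^{(m-m')/2}+m'^3e^{m-m'}\big).$$

Condition on $L$ and $X'$. Let $\Theta_x$ be the vector used in $\tilde\Phi_n$ when $V_r=x$. On $\{\omega\le\eta\}$, monotonicity gives
$$|\Phi_{n,m}-\tilde\Phi_n|\le C\|e^{-\Theta_{x-\eta}}-e^{-\Theta_{x+\eta}}\|_1.$$
The integral of the right side over $x\in\mathbb R$ is at most $C\eta$, again by monotonicity. On $\Gamma_n$ we have $A-x\le2A+V'_{m'}$, and $V'_{m'}-V'_s\ge-2A$ for all $s\le m'$. By (9), the contribution of $\{\omega\le\eta\}$ to (15) is at most
$$C\eta\,\mathbb E_n\big[2A+V'_{m'};\ V'_{m'}-V'_s\ge-2A\text{ for all }s\le m'\big]=2AC\eta.$$
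The equality follows from time reversal and optional stopping. The bound does not depend on $m'$, so (15) holds.

Now define
$$D_j=\mathbf 1_O\,\mathbf 1_{\{V\le A\text{ on }[-1,j]\}}(A-V_j)e^{\kappa j-bV_j}.$$
For a measure $\Lambda$, let $G$ be the chaos of $X'$ over $\Lambda$, taken off the origin, and put
$$\psi(\Lambda)=\sqrt{\tfrac2\pi}\,e^{\kappa m'}\hat E\int_{-\infty}^A(A-x)e^{bx}\,\mathbf 1_{\Gamma'(x)}\,\Phi\big(e^{\gamma x}G^{[m']}|_{[-e^m,e^m]},\ e^{m'}\operatorname{supp}\Lambda\big)\,dx.$$
Here $\Gamma'(x)=\{x+V'\le A\text{ on }[0,m'],\ x+V'_{m'}\ge-A\}$. The function $\psi$ is bounded.

Given $\mathcal F_j$, the density of $V_r$ on the event that $V$ stays below $A$ on $[j,r]$ is
$$e^{b(x-V_j)-\kappa(r-j)}p^A_{r-j}(V_j,x).$$
The field $X'$ is independent of $\mathcal F_r$. By (9) and dominated convergence,
$$a_n\hat E[\mathbf 1_{O\cap\Gamma_n}\tilde\Phi_n\mid\mathcal F_j]-D_j\psi(L^{(r)})\longrightarrow0\quad\text{in }L^1(\hat P).$$
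With (15), this proves (b).

(c) Along any sequence $r\to\infty$, couple the subordinators $\sigma^{(r)}$ so that they converge almost surely in the Skorokhod topology. Then $L^{(r)}\to L^{(\infty)}$ vaguely, and the supports converge in the Fell topology. Use the same field $X'$ for every $r$.

Away from the origin, $G_r$ converges in probability to the chaos over $L^{(\infty)}$. This follows from Lemma 1, because the energies are tight and the mean of $X'$ is continuous there. Near the origin, the decomposition (5) applied to $X'$ gives
$$\hat E[G_r(-h,h)\mid V']\le C\sum_{i\ge\log(1/h)-1}\exp\Big(-i+\gamma\max_{s\le i+1}V'_s\Big).$$
This tends to zero with $h$, uniformly in $r$. Lemma 6 now shows that $\psi(L^{(r)})\to\psi(L^{(\infty)})$ in probability.

Return to the Palm probability of $L$, and put $\psi_r(u)=\psi(L^{(r)})\circ\theta_{\sigma(u)}-\bar\psi$. For $u\ne u'$, the magnifications of $\sigma$ at $u$ and $u'$ converge jointly to independent limits. Hence $E\psi_r(u)\psi_r(u')\to0$, and the integral of $\psi_r$ over any bounded interval tends to zero in $L^2$.

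Every sequence of values of $r$ therefore has a subsequence along which, almost surely, $\psi(L^{(r)})\circ\theta_t\to\bar\psi$ weak-$*$ in $L^\infty(L(dt))$. This event is invariant under the flow, so it also has $P$-probability one. Dominated convergence gives (c). ∎

Write $\varrho(\varepsilon)=\varepsilon^{1-\kappa}\log^{3/2}(1/\varepsilon)$.

**Theorem 2.** *Assume (A1)–(A3) and $\gamma\ge\gamma_c$. There are a constant $C_*\in(0,\infty)$ and a probability law $\varpi$ on $[0,\infty)\times(0,1]$ such that*
$$\lim_{\varepsilon\downarrow0}\varrho(\varepsilon)\,\mathsf N\Big[F\Big(\frac B\varepsilon,\frac IB,\frac{Q^*}B\Big)\Big]=C_*\iint F(x,y,z)\,x^{\kappa-2}dx\,\varpi(dy,dz)$$
*for every bounded continuous $F$ that vanishes for $x$ outside a compact subset of $(0,\infty)$. The law $\varpi$ depends only on $\alpha$ and $\gamma$.*

*Proof. Existence.* Apply Proposition 3, taking $h(t)=\mathbf 1_{[0,1]}(t)W_j(t)\,D_j\circ\theta_t$ in (c), and take expectations. We get
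$$\limsup_n\big|a_n\hat E\Phi_n-\bar\psi\,\hat ED_j\big|\le2\delta.\tag{16}$$
Since $\delta$ is arbitrary, $\mathcal L(\Phi)=\lim_na_n\hat E\Phi_n$ exists. For $\Phi$ of the first form and $\varepsilon=e^{-n}$, formula (7) reads
$$\varrho(\varepsilon)\,\mathsf N[f(B/\varepsilon,e^{-I/\varepsilon},Q^*/\varepsilon)]=\mu a_n\hat E\Phi_n.$$
Shifts of $n$ and a partition of unity give vague convergence, with the values $I=\infty$ and $Q^*=0$ allowed for now. Since $\varrho$ is regularly varying, the limit is homogeneous of degree $\kappa-1$. It therefore has the stated product form, with $C_*\in[0,\infty)$.

*Positivity.* Suppose that $\Xi_m\le0$ and that the event in Lemma 4 does not occur. Then $-d\le e^{m-n}$ and $g\le e^{m-n}$. Lemmas 4 and 5, with $m$ large and fixed, followed by a shift of $n$, give
$$\liminf_na_n\hat P(B\le e^{-n})>0.\tag{17}$$
On the other hand, $\mu a_n\hat P(B\le e^{-n})=a_n\mathsf N[B;B\le e^{-n}]$. By (8) and Proposition 1, the range $e^{-n-i-1}<B\le e^{-n-i}$ contributes at most $Ce^{-\kappa i}$. This quantity thus tends to $C_*/\kappa$, and so $C_*>0$.

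*Boundary values.* By Proposition 1, it is enough to exclude these under $\mathbb T_n$. If $B\le\varepsilon$ and $I>R\varepsilon$, then $S^{(n)}$ misses $(1,R)$. This event is independent of $V$, and its probability vanishes as $n\to\infty$ and then $R\to\infty$.

Next, $Q^*\ge Q_0$. By (14) and the drift after time $n$, we have $\bar V\ge bk/2$ on $[n+k,n+2k]$ outside a set whose $\mathbb T_n$-measure vanishes as $k\to\infty$. Lemma 2, with $n+2k$ in place of $n$, gives $\sup_n\mathbb T_n(Q_0\le e^{-n-2k})\to0$. Hence $\varpi$ is carried by $[0,\infty)\times(0,1]$.

*Universality.* Take two local times with the same index, and two admissible functionals $\Phi,\Phi'$. Use common values of $A,m,m'$ in (16). The factor $\bar\psi$ does not depend on the local time, and $\hat ED_j$ does not depend on the functional. Letting $\delta\to0$ gives
$$\mathcal L_1(\Phi)\mathcal L_2(\Phi')=\mathcal L_1(\Phi')\mathcal L_2(\Phi).$$
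The two limit measures are therefore proportional. ∎

## 5. Marginal asymptotics

### 5.1. Busy period and maximum

**Corollary 1.** *Assume (A1)–(A3). If $\gamma>\gamma_c$, then as $\varepsilon\downarrow0$,*
$$\mathsf N(B>\varepsilon)\sim\frac{C_*}{1-\kappa}\,\frac{\varepsilon^{\kappa-1}}{\log^{3/2}(1/\varepsilon)},\qquad\frac{\mathsf N(Q^*>\varepsilon)}{\mathsf N(B>\varepsilon)}\to\int z^{1-\kappa}\varpi(dy,dz)>0.$$
*If $\gamma=\gamma_c$, then $\mathsf N(B\le\varepsilon)\sim2C_*\log^{-1/2}(1/\varepsilon)$.*

*Proof.* For $\kappa<1$, (8) and Proposition 1 give
$$\limsup_{\varepsilon\downarrow0}\varrho(\varepsilon)\mathsf N(B>e^k\varepsilon)\le C\sum_{i\ge k}(1+i)^{3/2}e^{-(1-\kappa)i}.\tag{18}$$
The right side vanishes as $k\to\infty$. Since $Q^*\le B$, both statements for $\gamma>\gamma_c$ follow from Theorem 2.

For $\kappa=1$, that theorem gives $\mathsf N(e^{-n-1}<B\le e^{-n})\sim C_*n^{-3/2}$. Sum over $n\in\log(1/\varepsilon)+\{0,1,2,\dots\}$. ∎

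### 5.2. Workload

**Corollary 2.** *Assume (A1)–(A3) and $\gamma>\gamma_c$. For some $C'\in(0,\infty)$,*
$$P(0<Q_0\le\varepsilon)\sim C'\varepsilon^\kappa\log^{-3/2}(1/\varepsilon),\qquad\varepsilon\downarrow0.$$

*Proof.* On a busy period, $dQ=M(dt)-dt$ and $\int f(Q)\,dQ=0$. Hence $P(0<Q_0\le\varepsilon)=\mu\hat P(Q_0\le\varepsilon)$. Apply (16) to functionals of the second form, and shift $n$. This shows that $a_n\hat P(e^nQ_0\in\cdot)$ converges vaguely on $[0,\infty)$. The limit is homogeneous of degree $\kappa$. It is non-zero by (17), since $Q_0\le B$. ∎

For comparison, when $\gamma=0$ the positive workload is exponentially distributed [8], so this probability is of order $\varepsilon$.

## 6. Counting busy periods

The next theorem provides a local time for $Q$ itself, in the manner of Lévy's construction of Brownian local time from excursion counts.

**Theorem 3.** *Assume (A1)–(A3) and $\gamma>\gamma_c$. There is a stationary random measure $\ell$ of rate $C_*$, carried by $\{Q=0\}\cap S$, such that*
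$$\varrho(\varepsilon)\sum_{d\in J}F\Big(\frac B\varepsilon,\frac IB,\frac{Q^*}B\Big)\longrightarrow\ell(J)\iint F(x,y,z)\,x^{\kappa-2}dx\,\varpi(dy,dz)\quad\text{in }L^1$$
*for every bounded interval $J$ and every $F$ as in Theorem 2. The same holds for $F=\mathbf 1_{\{x>1\}}$.*

*Proof.* Let $\Phi$ have the first admissible form, and use the notation of Proposition 3. Define
$$\pi_n(dt)=a_nH_n\circ\theta_t\,M(dt).$$
The main step is to prove
$$\lim_{j\to\infty}\limsup_nE\big|\pi_n(J)-E[\pi_n(J)\mid\mathcal F_j]\big|=0.\tag{19}$$

Choose $\eta>0$ with $|\zeta|\eta<1-\kappa$. Let $\pi'_n$ be the restriction of $\pi_n$ to those $t$ for which $V_i\circ\theta_t\ge-\eta i$ at every integer $i\in[j,n]$. Use the Markov property at $i$, the bound (9), and the inequality $n\le(1+i)(1+n-i)$. They give
$$E(\pi_n-\pi'_n)(J)\le C\sum_{i\ge j}i^3e^{-ci}.$$
So it suffices to treat $\pi'_n$.

Divide $J$ into consecutive intervals of length $e^{-j-2}$, the last possibly shorter. Given $\mathcal F_{j+2}$, the $\pi'_n$-mass of such an interval depends only on the finer field within distance $e^{m-n}$ of it. For large $n$, intervals separated by at least $2e^{-j-2}$ therefore have conditionally independent masses. Thus
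$$E\operatorname{Var}(\pi'_n(J)\mid\mathcal F_{j+2})\le E\,\pi'_n\otimes\pi'_n\{(t,t')\in J^2:|t-t'|\le e^{-j}\}.\tag{20}$$

If $H_n\circ\theta_t\ne0$, then $M(t-e^{-n},t]\le2e^{-n}$. Every interval of length $e^{-n}$ consequently has $\pi_n$-mass at most $Ca_ne^{-n}$. The pairs at distance at most $e^{1-n}$ contribute at most $Ca_ne^{-n}E\pi_n(J)$ to (20). This tends to zero because $\kappa<1$.

Now let $e^{-i}<|t-t'|\le e^{1-i}$, for an integer $i$ with $j<i\le n$. Bound $H_n$ by $C\mathbf 1_{\Gamma_n}$, and retain the lower bound on $V_i$. Given $\mathcal F_i$, the finer fields at $t$ and $t'$ are independent. Integrating them out leaves, at each of the two points, the shift of
$$W_i(0)\,a_n\hat P(\Gamma_n\mid\mathcal F_i)\,\mathbf 1_{\{V_i\ge-\eta i\}}\le Ci^{5/2}e^{\zeta V_i+\zeta^2i/2}\,\mathbf 1_{\{-\eta i\le V_i\le A\}}.$$
Here we used (9) and (4).

Under $P$, the process $V$ has drift $-\zeta$ and is independent of $L$. The exponential on the right therefore has constant mean. Use its mean at one point and its deterministic bound at the other. By (3), the expected $L\otimes L$-measure of these pairs is at most $Ce^{-\alpha i}$. Their total contribution to (20) is at most
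$$C\sum_{i>j}i^5e^{(\zeta^2/2+|\zeta|\eta-\alpha)i}=C\sum_{i>j}i^5e^{-(1-\kappa-|\zeta|\eta)i}.$$
This proves (19).

Campbell's formula gives
$$E[\pi_n(J)\mid\mathcal F_j]=\int_Ja_n\hat E[H_n\mid\mathcal F_j]\circ\theta_t\,W_j(t)\,L(dt).$$
Combining (19) with the three parts of Proposition 3, we obtain for large $j$
$$\limsup_nE\Big|a_n\int_J\Phi_n\circ\theta_t\,M(dt)-\bar\psi\int_JD_j\circ\theta_t\,W_j(t)\,L(dt)\Big|\le3\mu|J|\delta.\tag{21}$$
The second term does not depend on $n$, so the first is Cauchy in $L^1$. The random factor in the second term does not depend on $\Phi$. The limits for different $\Phi$ are therefore proportional, in the ratio of their expectations.

With $\varepsilon=e^{-n}$, the first term in (21) equals
$$\varrho(\varepsilon)\sum_{d\in J}f(B/\varepsilon,e^{-I/\varepsilon},Q^*/\varepsilon)+O(\varrho(\varepsilon)).$$
The error comes from at most two busy periods at the ends of $J$. Shifts of $n$, a partition of unity and approximation from above and below extend the convergence to all $F$ as in Theorem 2. The bound (18) extends it to $F=\mathbf 1_{\{x>1\}}$.

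In particular, the measures $(1-\kappa)\varrho(\varepsilon)\sum_{B>\varepsilon}\delta_d$ converge vaguely in probability. Their limit $\ell$ is stationary and has rate $C_*$. It is carried by the closed set $\{Q=0\}\cap S$, which contains every $d$. ∎

**Theorem 4.** *Under (A1)–(A3), the probability that every bounded interval meets only finitely many busy periods is $1$ if $\gamma\le\sqrt2(1-\sqrt\alpha)$, and $0$ otherwise.*

*Proof.* The first case follows from Theorem 1. In the second, the ergodic theorem gives $\ell[0,T]/T\to C_*>0$ almost surely. By Theorem 3, infinitely many busy periods begin in $[0,T]$, almost surely on the event $\{\ell[0,T]>0\}$. ∎

## 7. Example: modulated local time of reflected Brownian motion

Let $L$ be the local time at zero of stationary reflected Brownian motion with drift $-\mu$, where $0<\mu<1$, normalised as in [7]. Then $\varphi(q)=\sqrt{2q+\mu^2}-\mu$. Thus $\alpha=1/2$, the parameter $\gamma$ ranges over $(0,1)$, and
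$$\gamma_c=\sqrt2-1,\qquad\kappa=\frac{(1+\gamma^2)^2}{8\gamma^2}.$$
The finite rate of busy periods found in [8, 7] survives modulation exactly up to and including $\gamma=\sqrt2-1$, whatever the load $\mu$.

## 8. Further examples

For $L(dt)=\mu\,dt$, the input is the log-normal multifractal measure of [1]. Here $\gamma_c=0$ and $\kappa=\gamma^2/8$. For every $0<\gamma<\sqrt2$ and $0<\mu<1$,
$$\mathsf N(B>\varepsilon)\sim\frac{C_*}{1-\gamma^2/8}\,\frac{\varepsilon^{\gamma^2/8-1}}{\log^{3/2}(1/\varepsilon)},\qquad P(0<Q_0\le\varepsilon)\sim\frac{C'\varepsilon^{\gamma^2/8}}{\log^{3/2}(1/\varepsilon)}.$$
Since $S=\mathbb R$, the set $\{Q=0\}$ contains no interval, although the queue is empty for a fraction $1-\mu$ of the time.

The tempered stable example at the end of [7], with parameter $\nu\in(0,1)$, has index $\alpha=1-\nu$. Since $\gamma_c<\sqrt{2\alpha}$ exactly when $\alpha>1/4$, both phases occur if $\nu<3/4$. If $\nu\ge3/4$, the busy periods are locally finite for every $\gamma$ allowed by (A3).
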